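# Sharp Width Thresholds for the Mean Field Theory of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean field analysis of adversarial training by Kumano, Kera, and Yamasaki rests on one theorem: in a sufficiently wide random ReLU-like network, the local slope and the local intercept are independent and have i.i.d. Gaussian entries. We determine how wide the network must be. Consider a network without shortcuts, of depth $L$, width $N$, input dimension $d$, and output dimension $K$. The total variation error of the Gaussian law is $\min\{1,LKd/N\}$ up to absolute constants, and we compute its exact limit in the critical window. Independence holds at much smaller widths: under He initialization with $N\gg L$, it holds asymptotically if and only if $N\gg LK\min\{K,\sqrt d\}$. The Gaussian prediction of the adversarial loss for small perturbations needs only $N\gg L\min\{K,d\}$. The same results hold for residual networks, with an explicit effective depth in place of $L$.

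## 1 Introduction

Adversarial training penalizes the response of a network to small input perturbations, so its analysis requires the distribution of the whole input–output Jacobian. Kumano, Kera, and Yamasaki [1] write a ReLU-like network as $f(x)=J(x)x+a(x)$. Their main theorem states that, at sufficiently large width, (I) $J(x)$ and $a(x)$ are independent and (II) their entries are i.i.d. Gaussian with explicit variances. Their results on adversarial loss, trainability, and capacity build on this theorem.

However, those applications also take the input and output dimensions to be large, and they compare width with depth. A statement for "sufficiently large" width does not say whether it applies in such regimes. Existing quantitative limit theorems for the Jacobian do not give the sharp dependence on these parameters, even for deep linear networks.

In this study, we replace both assertions by matching upper and lower bounds with absolute constants. The bounds depend on the architecture through one number $\tau$, which has order $L/N$ for networks without shortcuts (vanilla networks). We obtain the following.

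**Independence.** The distance of $(J,a)$ from the product of its marginals has order $\min\{1,K\sqrt\tau,K\sqrt d\,\tau\}$ (Thm 4.1(I)). The upper bound is unconditional. The lower bound holds for small $\tau$ and covers He initialization and all residual networks.

**Gaussian law.** The distance of $(J,a)$ from the Gaussian law has order $\min\{1,Kd\tau\}$ for all values of the parameters (Thm 4.1(II)). For equal inner dimensions, this closes the gap in the bounds of Li and Woodruff [11] on products of Gaussian matrices.

**Critical window.** We find the limit of this distance when $Kd\tau$ has order one, whether $K$ is fixed or growing (Thm 4.2).

**Adversarial loss.** Every norm of $J$ follows the Gaussian prediction once $\min\{K,d\}\tau\to0$. This determines the adversarial loss for small perturbations for all nine pairs of norms considered in [1] (Thm 5.1).

## 2 Related work

**Mean field theory.** Signal propagation in infinitely wide networks was studied in [2, 3], and the joint Gaussian limit of a network and its Jacobian in [6]. Hanin and Nica [4] showed that the ReLU gates at a fixed input can be replaced by independent ones. They also proved a log-normal law for the length of a Jacobian–vector product; see [5] for residual networks. Errors of order $1/N$ were obtained in [7, 8, 9]. The closest of these is the result of Celli and Peccati [9], which covers gradients in total variation, with constants depending on the depth and the dimensions. Celli [10] tracks the hyperparameters for network outputs with general weights.

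**Products of Gaussian matrices.** For the identity activation, $J$ is a product of $L+2$ Gaussian matrices. Such a product is a Gaussian mixture driven by Wishart matrices [14]. Li and Woodruff [11] bound its distance from a Gaussian matrix by $CL\sqrt{Kd/N}$. They show that the distance is large when $N\le C^{-L}\max\{K,d\}^{1/2}\min\{K,d\}^{3/2}$.

A product of two Gaussian matrices is an off-diagonal block of a Wishart matrix. For that case, the results of Brennan, Bresler, and Huang [12] locate the threshold at $N\asymp Kd$, under side conditions. Rácz and Richey [13] computed the critical window for a full Wishart matrix. We treat arbitrary depth, gates, shortcuts, and biases. We are not aware of an earlier sharp result on the independence of $J$ and $a$.

**Methods.** We take the decoupling of gates from [4]. The truncated second moment method and quartic test statistics appear in [12]. Our treatment of the critical window follows the idea of small subgraph conditioning [16, 17]. Using superadditivity of relative entropy to control a single coordinate goes back at least to [18].

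## 3 Preliminaries

### 3.1 Setting

We use the model of [1]. Let $d,K,L,N\ge1$, $\sigma_w,\sigma_b>0$, and $(u,v)\ne(0,0)$. The activation is $\phi(z)=uz$ for $z\ge0$ and $\phi(z)=vz$ for $z<0$. For an input $x\in\mathbb R^d$, set $x^{(0)}=P^{\rm in}x$ and, for $1\le l\le L$,
$$h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)},\qquad x^{(l)}=\begin{cases}\phi(h^{(l)})&\text{(vanilla)},\\ x^{(l-1)}+P^{(l)}\phi(h^{(l)})&\text{(residual)}.\end{cases}$$
The output is $f(x)=P^{\rm out}x^{(L)}\in\mathbb R^K$, and all hidden vectors lie in $\mathbb R^N$. All parameters are independent centered Gaussians. The entries of $P^{\rm in}$, $W^{(l)}$, and $b^{(l)}$ have variances $1/d$, $\sigma_w^2/N$, and $\sigma_b^2$. Those of $P^{(l)}$ and $P^{\rm out}$ have variance $1/N$.

Fix $x$. Almost surely no pre-activation vanishes, so $f(y)=Jy+a$ for all $y$ near $x$. This defines $J=J(x)$ and $a=a(x)$. Put
$$\alpha=\frac{u^2+v^2}2,\qquad \nu=\Big(\frac{u^2-v^2}{u^2+v^2}\Big)^2,\qquad \theta=\frac{\alpha\sigma_w^2}{1+\alpha\sigma_w^2},$$
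and define $\omega,\tau,\varsigma$ by the following table.

| | $\omega$ | $\tau$ | $\varsigma$ |
|---|---|---|---|
| vanilla | $\alpha\sigma_w^2$ | $\big(1+L(1+\nu)\big)/N$ | $L\nu/N$ |
| residual | $1+\alpha\sigma_w^2$ | $\big(1+L(2\theta+\nu\theta^2)\big)/N$ | $L\nu\theta^2/N$ |

In both cases $\varsigma\le\tau$ and $N\ge1/\tau$. We normalize by
$$\bar J=\sqrt{d/\omega^L}\;J,\qquad \bar a=\Big(\alpha\sigma_b^2\sum_{k=1}^L\omega^{k-1}\Big)^{-1/2}a .$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\gamma$ for the standard Gaussian measure of the appropriate dimension, $\mu_X$ for the law of $X$, and $Z$ for a $K\times d$ standard Gaussian matrix.

### 3.2 Background

**Mean field theorem.** In this notation, [1, Thm 4.1] says that for sufficiently large $N$, (I) $\mu_{(J,a)}$ is $\mu_J\otimes\mu_a$ and (II) $\mu_{(\bar J,\bar a)}$ is $\gamma$. We measure the errors in total variation distance, denoted by ${\rm TV}$. This distance bounds the error in the probability of every event, including events involving a perturbation chosen as a function of $J$.

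**Adversarial loss.** For $p,q\in\{1,2,\infty\}$, let
$$\mathcal L_{\rm adv}(x)=\max_{\|\eta\|_p\le\epsilon}\|f(x+\eta)-f(x)\|_q .$$
For $\epsilon$ below an almost surely positive random radius, this equals $\epsilon\|J\|_{p,q}$, where $\|\cdot\|_{p,q}$ is the $\ell_p\to\ell_q$ operator norm.

## 4 Theoretical framework

### 4.1 Limitations of existing approaches

**Dependence on dimension and depth.** Given the other weights and the gates, the Gaussian input layer makes the columns of $\bar J$ independent with a random covariance $I+\Delta$, where $\|\Delta\|_F^2$ has order $K^2\tau$. Comparing each conditional law with $\gamma$ requires $dK^2\tau\to0$. This loses a factor of $K$, because it ignores the randomness of the eigenvectors of $\Delta$. The layer-by-layer bound of [11] instead loses a factor of $L$ in the width.

**Independence without Gaussianity.** Deducing (I) from a joint Gaussian limit works only where (II) holds. It gives no information when $J$ is far from Gaussian.

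### 4.2 Proposed framework

We represent $\Delta$ as the endpoint of a matrix martingale and average over its eigenvectors. Define
$$\rho=Kd\tau,\qquad \lambda=\min\{K\sqrt\tau,\;K\sqrt d\,\tau\}.$$

**Theorem 4.1 (Sharp errors of the mean field theorem).** *For every vanilla or residual network in Sec. 3.1 and every fixed input, the following hold.*

*(I) We have*
$${\rm TV}(\mu_{(J,a)},\mu_J\otimes\mu_a)\le C\min\{1,\lambda\}.$$
*If $\omega\ge1$ and $\tau\le c$, this distance is also at least $c\min\{1,\lambda\}$.*

*(II) We have*
$$c\min\{1,\rho\}\le{\rm TV}(\mu_{\bar J},\gamma)\le{\rm TV}(\mu_{(\bar J,\bar a)},\gamma)\le C\min\{1,\rho\}.$$

Thus **the two assertions of the mean field theorem have different thresholds**. For vanilla networks, (II) needs $N\gg LKd$, whereas (I) needs only $N\gg LK\min\{K,\sqrt d\}$. For residual networks, $L$ is replaced by $1+L\theta$. In particular, the required width does not grow with depth if $\alpha\sigma_w^2=O(1/L)$.

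Some restriction on $\tau$ is necessary for the lower bound in (I). A vanilla ReLU network of fixed width has $J=0$ with probability tending to one as $L\to\infty$, and then independence holds trivially.

To describe the transition in (II), let $n_K=K(K+1)/2$ and
$$\Psi_K(\rho,\zeta)={\rm TV}\Big(\mathcal N(0,I_{n_K}),\ \mathcal N\big(0,(1+\rho/K)I_{n_K}+\tfrac\zeta2e_1e_1^\top\big)\Big).$$

**Theorem 4.2 (Critical window).** *Consider any sequence of networks with $d\to\infty$ and $\tau\to0$. All other parameters may vary. With $\zeta=Kd\varsigma$, both distances in Thm 4.1(II) equal*
$$\Psi_K(\rho,\zeta)+o(1).$$
*They tend to one if $\rho\to\infty$. If $K\to\infty$ and $(\rho,\zeta)\to(\rho_*,\zeta_*)\in[0,\infty)^2$, they tend to*
$${\rm TV}\Big(\mathcal N(0,I_2),\ \mathcal N(0,1+\zeta_*/2)\otimes\mathcal N(\rho_*/2,1)\Big).\tag{1}$$

The first factor in (1) is a fluctuation of the overall scale, caused by the gates. The second reflects the wider spread of the singular values and is present in linear networks too.

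For illustration, Fig. 1 of [1] shows that one entry of $J$ is nearly Gaussian for ReLU with $(d,K,L,N)=(1000,1,10,5000)$. At these values, our asymptotic formula for the whole Jacobian gives $\Psi_1(4.2,2)\approx0.41$.

Appx. A sketches the argument, and Appxs. B and C contain the proofs.

## 5 Analysis of adversarial loss

The adversarial loss depends on $J$ only through a norm. For norms, a much smaller width suffices.

**Theorem 5.1 (Norms and adversarial loss).** *Let $m=\min\{K,d\}$.*

*(a) For every norm $\|\cdot\|_*$ on $\mathbb R^{K\times d}$, $t>0$, and $0<r\le1/2$,*
$$\mathbb P\big(\sqrt{1+r}\,\|Z\|_*\le t\big)-\varepsilon_r\le\mathbb P\big(\|\bar J\|_*\le t\big)\le\mathbb P\big(\sqrt{1-r}\,\|Z\|_*\le t\big)+\varepsilon_r,$$
*where $\varepsilon_r=C9^me^{-cr^2/\tau}$.*

*(b) If $d\to\infty$ and $m\tau\to0$, then for all $p,q\in\{1,2,\infty\}$,*
$$\lim_{\epsilon\downarrow0}\frac{\mathcal L_{\rm adv}(x)}\epsilon=(1+o_{\mathbb P}(1))\,\beta^*_{p,q}\,\omega^{L/2},\qquad\beta^*_{p,q}=\frac{\mathbb E\|Z\|_{p,q}}{\sqrt d}.$$

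*(c) The conclusion of (b) fails for $(p,q)=(2,2)$ whenever $K\to\infty$, $K=o(d)$, and $K\tau$ tends to a sufficiently small positive limit.*

**Comparison with other studies.** Tab. 1 of [1] leaves three pairs $(p,q)$ blank. When $K=o(d)$, classical estimates for Gaussian matrices (Appx. D) give their values as
$$\beta^*_{2,1}\sim\sqrt K,\qquad\beta^*_{\infty,1}\sim\sqrt{2Kd/\pi},\qquad\beta^*_{\infty,2}\sim\sqrt{2d/\pi}.\tag{2}$$
Also, $\|Z\|_{1,\infty}$ is the largest absolute entry of $Z$, so $\beta^*_{1,\infty}\sim\sqrt{2\ln(Kd)/d}$. The value $\sqrt{2\ln K/d}$ in [1] accounts for only one column.

## 6 Limitations

Our results concern Gaussian initialization and an input chosen independently of the parameters. They do not address training or perturbations that leave the linear region. In particular, they do not bound $\sup_x\|J(x)\|_{p,q}$, which can have a larger order than the value at a fixed input [15]. For vanilla networks with $\omega<1$, we prove only the upper bound in Thm 4.1(I). The absolute constants are not optimized.

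## 7 Conclusions

We determined the order of the error in both assertions of the mean field theorem of [1], and the exact transition of the Gaussian law. For vanilla networks, the adversarial loss, independence, and the Gaussian law are governed by the widths $L\min\{K,d\}$, $LK\min\{K,\sqrt d\}$, and $LKd$, respectively. Mean field predictions of the adversarial loss can therefore be accurate at widths where the Jacobian is easily distinguished from a Gaussian matrix.

## References

[1] S. Kumano, H. Kera, T. Yamasaki. Adversarial training from mean field perspective. NeurIPS, 2023. arXiv:2505.14021.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[3] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[4] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

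[5] M. Li, M. Nica, D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. arXiv:2106.04013.

[6] T. Kim, H. Yang. An infinite-width analysis on the Jacobian-regularised training of a neural network. arXiv:2312.03386.

[7] S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092.

[8] D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. Preprint, 2023.

[9] L. Celli, G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.

[10] L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.

[11] Y. Li, D. Woodruff. The product of Gaussian matrices is close to Gaussian. APPROX/RANDOM, 2021. arXiv:2108.09887.

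[12] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011.

[13] M. Rácz, J. Richey. A smooth transition from Wishart to GOE. arXiv:1611.05838.

[14] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, P. Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260.

[15] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[16] S. Janson. Random regular graphs: asymptotic distributions and contiguity. Combin. Probab. Comput. 4, 1995.

[17] D. Banerjee, Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

[18] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab. 12, 1984.

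[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1984.

[22] G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. Séminaire de Probabilités XXXVIII, 2005.

[23] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 1955.

[24] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 1985.

## A Sketch of proof for Thm 4.1

A sign symmetry makes the gates independent of the weights. The pair $(\bar J,\bar a)$ is then a Gaussian mixture: the columns of $\bar J$ have covariance $I+\Delta$, and $\bar a$ has covariance $I+\tilde\Delta$.

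The main estimate concerns $\bar J$ together with $d$ conditionally independent copies of $\bar a$. After truncation, the relative entropy of this array with respect to $\gamma$ is $O(\rho^2)$, even when $\rho$ is large. To prove this, we use concentration on the rotation group to reduce the second moment of the likelihood ratio to the one-column case, which is explicit.

This gives the upper bound in (II). Superadditivity divides the entropy among the $d$ copies of $\bar a$, so the mutual information of $J$ and $a$ is $O(\rho^2/d)$. Together with a direct convexity bound, this gives the upper bound in (I). Both lower bounds use the inner product of two sample covariance matrices as a test.

## B Derivation of Thm 4.1

### B.1 Preliminary

For matrices, $\|\cdot\|$ is the spectral norm and $\langle A,B\rangle={\rm tr}(A^\top B)$. We use the sub-Gaussian and sub-exponential norms $\psi_2,\psi_1$ and the following standard facts.

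- **(F1)** [19] If $Y$ is an average of $N$ i.i.d. centered variables with $\psi_1$-norm at most $C$, then $\mathbb Ee^{\beta Y}\le e^{C\beta^2/N}$ for $|\beta|\le cN$. There is a set of at most $9^K$ unit vectors $e$ such that $\|A\|\le2\max_e|e^\top Ae|$ for all symmetric $K\times K$ matrices $A$.
- **(F2)** [19] If $\Phi$ is $b$-Lipschitz on the unit sphere of $\mathbb R^K$, or on $SO(K)$ with the Frobenius metric, then $\|\Phi-\mathbb E\Phi\|_{\psi_2}\le Cb/\sqrt K$ under the uniform measure. Hence $\mathbb Ee^{\Phi-\mathbb E\Phi}\le e^{Cb^2/K}$.
- **(F3)** [20] A polynomial $S$ of degree at most four in Gaussian variables satisfies $\|S\|_{L^4}\le C\|S\|_{L^2}$.
- **(F4)** We have $2{\rm TV}^2\le{\rm KL}\le\log(1+\chi^2)$ and $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le{\rm KL}(\mu\|\mu')$. Relative entropy is convex. With respect to a product measure, it is at least the sum of the relative entropies of the marginals.

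**Lemma B.1.** *Suppose that ${\rm KL}(\mu\|\mu')\le C\eta^2$, $\mathbb E_\mu S-\mathbb E_{\mu'}S\ge c\eta$, and $\mathbb E_\mu S^4+\mathbb E_{\mu'}S^4\le C$. Then ${\rm TV}(\mu,\mu')\ge c'\eta$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Split the difference of the means at $|S|=R$. By Cauchy–Schwarz and (F4),
$$c\eta\le2R\,{\rm TV}+\sqrt{\rm KL}\Big(2\int_{|S|>R}S^2\,d(\mu+\mu')\Big)^{1/2}\le2R\,{\rm TV}+2C\eta/R .$$
Take $R=4C/c$. ∎

For symmetric $K\times K$ matrices $A,A'$ of norm at most $1/2$, let $\ell_A$ be the density of $\mathcal N(0,I+A)$ with respect to $\gamma$. A Gaussian integral gives
$$\int\ell_A\ell_{A'}\,d\gamma=e^{\Lambda(A,A')},\qquad\Lambda(A,A')=-\tfrac12\log\det(I-AA')=\sum_{j\ge1}\frac{{\rm tr}[(AA')^j]}{2j}.\tag{A1}$$
Put $\Lambda_2(A,A')=\Lambda(A,A')-\frac12\langle A,A'\rangle$. From now on, $O$ is uniform on $SO(K)$.

**Lemma B.2.** *(a) Let $\kappa=e^\top Ae$ and $\kappa'=e'^\top A'e'$ for independent uniform unit vectors $e,e'$. Then*
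$$\mathbb E_O\Lambda(A,OA'O^\top)\le\log\mathbb E(1-\kappa\kappa')^{-K/2}.$$
*(b) As functions of $O$, $\Lambda(A,OA'O^\top)$ and $\Lambda_2(A,OA'O^\top)$ have Lipschitz constants at most $C\sqrt K\|A\|\|A'\|$ and $C\sqrt K\|A\|^2\|A'\|^2$, respectively.*

*Proof.* (a) For an independent $z\sim\gamma$, the vectors $O(I+A)^{1/2}z$ and $\sqrt{1+\kappa}\,z$ are both spherically symmetric, and their lengths have the same law. Thus $\mathbb E_O\ell_{OAO^\top}=\mathbb E\ell_{\kappa I}$. Multiply this by the same identity for $A'$ and integrate. By (A1),
$$\mathbb E_Oe^{\Lambda(A,OA'O^\top)}=\mathbb E(1-\kappa\kappa')^{-K/2}.$$
Jensen's inequality gives the claim.

(b) Replacing $O$ by $O'$ in its $2j$ occurrences changes ${\rm tr}[(AOA'O^\top)^j]$ by at most $2j\sqrt K(\|A\|\|A'\|)^j\|O-O'\|_F$. Sum the series in (A1). ∎

### B.2 Representation of $J$ and $a$

**Lemma B.3 (cf. [4]).** *The law of $(J,a)$ is unchanged if the gates $\phi'(h^{(l)}_i)$ are replaced by i.i.d. fair choices between $u$ and $v$, independent of the parameters.*

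*Proof.* For a sign pattern $\pi\in\{\pm1\}^{LN}$, freeze the gates according to $\pi$. Let $(J_\pi,a_\pi)$ be the slope and intercept of the resulting affine network, and let $h_\pi$ be its pre-activations at $x$. These are almost surely nonzero. By induction over the layers, the original network has pattern $\pi$ exactly when ${\rm sgn}\,h_\pi=\pi$.

Negate the incoming weights, the bias, and the outgoing weights of one neuron. In a residual network, the outgoing weights form a column of $P^{(l)}$. This operation preserves the law of the parameters and the pair $(J_\pi,a_\pi)$, and it negates exactly one coordinate of $h_\pi$. Hence ${\rm sgn}\,h_\pi$ is uniform and independent of $(J_\pi,a_\pi)$. Summing over $\pi$ gives $\mu_{(J,a)}=2^{-LN}\sum_\pi\mu_{(J_\pi,a_\pi)}$. ∎

We use independent gates from now on. Let $\xi$ be a gate divided by $\sqrt\alpha$, so that $\xi^2=1\pm\sqrt\nu$ with equal probabilities. Let $\Xi_k$ be diagonal matrices of copies of $\xi$, and let $G_k,G_k'$ be $N\times N$ matrices with $\mathcal N(0,1/N)$ entries, all independent. Reading the network from output to input, define $n=L+1$ *steps*:

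- **Vanilla:** $M_k=G_k\Xi_k$ for $k\le L$ (gated), and $M_n=G_n$ (ungated).
- **Residual:** $M_1=G_1$ (ungated), and $M_k=\sqrt{1-\theta}\,I+\sqrt\theta\,G_k'\Xi_kG_k$ for $k\ge2$ (residual).

Suppose $K\le N$. Let $B_0=[I_K\ 0]$, $B_k=B_{k-1}M_k$, and $\Sigma_k=B_kB_k^\top$, where $B_0G_1$ represents $P^{\rm out}$. For $1\le k\le L$, let $C_k=B_k$ in the vanilla case and $C_k=B_kG'_{k+1}\Xi_{k+1}$ in the residual case. Multiplying out the layers gives
$$\bar J=B_n\sqrt d\,P^{\rm in},\qquad a=\sqrt\alpha\sum_{k=1}^L\omega^{(k-1)/2}C_kb^{(L+1-k)}.$$
Put $\Gamma_k=C_kC_k^\top$, $w_k=\omega^{k-1}/\sum_{j\le L}\omega^{j-1}$, and
$$\Delta_k=\Sigma_k-I,\qquad\Delta=\Delta_n,\qquad\tilde\Delta=\sum_{k=1}^Lw_k(\Gamma_k-I).$$
Given all $G_k,G_k',\Xi_k$, the columns of $\bar J$ have law $\mathcal N(0,I+\Delta)$, the vector $\bar a$ has law $\mathcal N(0,I+\tilde\Delta)$, and these $d+1$ vectors are independent. We record three properties.

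- **(P1)** By rotation invariance of $P^{\rm out}$, the joint law of all $\Sigma_k,\Gamma_k$ is invariant under simultaneous orthogonal conjugation. Their quadratic forms at a fixed unit vector are distributed as the process for $K=1$.
- **(P2)** Deleting columns of $\bar J$, or rows of $(\bar J,\bar a)$, gives the normalized pair for a smaller $d$ or $K$. Thus the distances in Thm 4.1 are nondecreasing in $d$ and $K$. This does not require $K\le N$.
- **(P3)** If $d\le N$, transposing the product represents $\bar J^\top$ in the same way, with $K$ and $d$ interchanged and the ungated step first. In particular, the laws of $\bar J$ for $(K,d)=(j,1)$ and $(1,j)$ agree up to transposition, since the factors in (A2) below commute when they are scalars.

By polar decomposition, $B_{k-1}=\Sigma_{k-1}^{1/2}B_0Q$ for an orthogonal matrix $Q$ determined by the past. Gaussian rotation invariance then yields
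$$\Sigma_k=\Sigma_{k-1}^{1/2}(I+X_k)\Sigma_{k-1}^{1/2},\tag{A2}$$
where $X_k$ is independent of the past and has the following law. Let $T=N^{-1}\sum_{i\le N}\xi_i^2z_iz_i^\top$ with independent standard Gaussian $z_i\in\mathbb R^K$. A gated step has $X=T-I$, and an ungated step has the same form with $\xi_i=1$. A residual step has $I+X=RR^\top$, where $R=\sqrt{1-\theta}\,B_0+\sqrt\theta\,T^{1/2}F$ and $F$ is an independent $K\times N$ matrix with $\mathcal N(0,1/N)$ entries. With $F_1=FB_0^\top$, this reads
$$X=\theta(T-I)+\sqrt{\theta(1-\theta)}\,(T^{1/2}F_1+F_1^\top T^{1/2})+\theta T^{1/2}(FF^\top-I)T^{1/2}.\tag{A3}$$
In the residual case, $\Gamma_k=\Sigma_k^{1/2}T_{k+1}\Sigma_k^{1/2}$, where $T_{k+1}$ is the matrix $T$ of step $k+1$. Every $X_k$ is centered, so $(\Delta_k)$ is a martingale.

Assign to ungated, gated, and residual steps the respective values
$$(t_k,s_k)=\Big(\frac1N,0\Big),\quad\Big(\frac{1+\nu}N,\frac\nu N\Big),\quad\Big(\frac{2\theta+\nu\theta^2}N,\frac{\nu\theta^2}N\Big).$$
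Then $\sum t_k=\tau$ and $\sum s_k=\varsigma$. Write $\tau_k=\sum_{j\le k}t_j$ and $\mathcal V_k(A)=2t_k\|A\|_F^2+s_k({\rm tr}A)^2$.

**Lemma B.4.** *For symmetric $A$, we have $\mathcal V_k(A)\le\mathbb E\langle A,X_k\rangle^2\le(1+CK/N)\mathcal V_k(A)$.*

*Proof.* We have ${\rm Var}(\xi^2z^\top Az)=2(1+\nu)\|A\|_F^2+\nu({\rm tr}A)^2$. This gives $\mathbb E\langle A,X_k\rangle^2=\mathcal V_k(A)$ for gated steps and, with $\nu=0$, for ungated steps. The three terms of (A3) are uncorrelated and contribute
$$\frac{\theta^2}N\big(2(1+\nu)\|A\|_F^2+\nu({\rm tr}A)^2\big),\qquad\frac{4\theta(1-\theta)}N\|A\|_F^2,\qquad\frac{2\theta^2}N\mathbb E\,{\rm tr}(ATAT).$$
Here $\mathbb E\,{\rm tr}(ATAT)=\|A\|_F^2+N^{-1}\big((1+2\nu)\|A\|_F^2+(1+\nu)({\rm tr}A)^2\big)$. Add the contributions and use $({\rm tr}A)^2\le K\|A\|_F^2$. ∎

### B.3 Concentration of the covariances

Let $\delta=\max\{\|\tilde\Delta\|,\max_k\|\Delta_k\|\}$.

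**Lemma B.5.** *For $0<r\le1/2$, we have $\mathbb P(\delta>r)\le C9^Ke^{-cr^2/\tau}$. The bound on $\max_k\|\Delta_k\|$ holds for any order of the steps. If $K=1$, then $\mathbb E\Sigma_k^4$ and $\mathbb E\Gamma_k^4$ are at most $Ce^{C\tau_k}$.*

*Proof.* For the tail bound, (F1) and (P1) reduce the claim to $K=1$, and we may assume $\tau\le1$. By (F1), $\mathbb Ee^{\beta(T-1)}\le e^{C\beta^2/N}$ for $|\beta|\le cN$.

For a residual step, let $E_k=\{\theta T_k\le2\}$. For other steps, let $E_k$ be the whole space. In the residual case,
$$\mathbb P(E_k^c)\le\mathbb P(T-1>1/\theta)\le e^{-cN/\theta}\le C(\theta/N)e^{-cN/2}.$$
Thus $\sum_k\mathbb P(E_k^c)\le Ce^{-c/\tau}$.

Given $T$ with $\theta T\le2$, the last two terms of (A3) are a centered Gaussian of variance at most $4\theta T/N$ and the variable $\theta T(\chi_N^2/N-1)$. By Cauchy–Schwarz, their sum has moment generating function at most $e^{C\beta^2\theta T/N}$ for $|\beta|\le cN$. Integrating over $T$, we obtain for every type of step
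$$\mathbb E[e^{\beta X_k}1_{E_k}]\le e^{C\beta^2t_k}\qquad(|\beta|\le cN).$$

Let $k_*$ be the first $k$ with $|\Delta_k|>r$. Up to this time the increments are $\Sigma_{k-1}X_k$ with $0\le\Sigma_{k-1}\le2$. After adjusting the constants,
$$\exp\big(\beta\Delta_{k\wedge k_*}-C\beta^2\tau_k\big)\prod_{j\le k}1_{E_j}$$
is therefore a supermartingale. Choose $\beta=\pm cr/\tau$, which is allowed because $1/\tau\le N$. Markov's inequality gives $\mathbb P(k_*\le n)\le Ce^{-cr^2/\tau}$.

In the vanilla case, $|\tilde\Delta|\le\max_k|\Delta_k|$. In the residual case,
$$\tilde\Delta=\sum_kw_k\Delta_k+\sum_kw_k\Sigma_k(T_{k+1}-1).$$
The same argument bounds the last martingale, restricted to $k<k_*$, because $\sum w_k^2/N\le\tau$. Replacing $r$ by $r/2$ completes the tail bound.

Finally, for $K=1$ the formulas for $X_k$ give $\|X_k\|_{L^4}\le C\sqrt{t_k}$. Since $\mathbb EX_k=0$ and $t_k\le3$, we have $\mathbb E(1+X_k)^4\le1+Ct_k$. The moment bounds follow from independence and $\mathbb ET^4\le C$. ∎

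Let $c_0$ be a small absolute constant. Decreasing it does not worsen the estimates obtained under $K\tau\le c_0$, so we may decrease it finitely many times. This assumption implies $K\le N$, and the event $\mathcal G=\{\delta\le1/2\}$ satisfies
$$\mathbb P(\mathcal G^c)\le Ce^{-c/\tau}.\tag{A4}$$
Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $\mathcal G$. This conditioning preserves conjugation invariance and the conditional Gaussian structure.

**Lemma B.6.** *If $K\tau\le c_0$, the following hold under $\mathbb P'$.*

*(a) All entries of $\Delta$ and $\tilde\Delta$ have $\psi_2$-norm at most $C\sqrt\tau$. Also, $\delta^2\le CK\tau+Y$ for some $Y\ge0$ with $\|Y\|_{\psi_1}\le C\tau$.*

*(b) $\mathbb E'\Delta$ and $\mathbb E'\tilde\Delta$ are multiples of $I$ of norm at most $Ce^{-c/\tau}$.*

*(c) $\mathbb E'\|\Delta\|_F^2\ge cK^2\tau$. If $\omega\ge1$, then also $\mathbb E'\langle\Delta,\tilde\Delta\rangle\ge cK^2\tau$.*

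*Proof.* The claim on $\delta$ in (a) follows from Lemma B.5. The claim on the entries follows from its case $K=1$, (P1), and polarization.

Before conditioning, the entries are centered and have bounded fourth moments by Lemma B.5. By Hölder's inequality and (A4), conditioning changes their means, and the means of their pairwise products, by at most $Ce^{-c/\tau}$. With (P1), this proves (b) and reduces (c) to the unconditioned moments.

On $\{\|\Delta_{k-1}\|\le1/2\}$ we have $\|\Sigma_k-\Sigma_{k-1}\|_F\ge\|X_k\|_F/2$. Summing Lemma B.4 over an orthonormal basis of symmetric matrices gives $\mathbb E\|X_k\|_F^2\ge K^2t_k$. Martingale increments are orthogonal, so $\mathbb E\|\Delta_k\|_F^2\ge K^2\tau_k/8$. The case $k=n$ is the first claim.

In the vanilla case, $\mathbb E\langle\Delta,\Gamma_k-I\rangle=\mathbb E\|\Delta_k\|_F^2$. In the residual case, $\mathbb E[X\mid T]=\theta(T-I)$ gives
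$$\mathbb E\langle\Delta,\Gamma_k-I\rangle=\mathbb E\|\Delta_k\|_F^2+\theta\,\mathbb E\|\Gamma_k-\Sigma_k\|_F^2.$$
In both cases $\tau_k\ge k\tau/(4L)$ for $1\le k\le L$. If $\omega\ge1$, the weights $w_k$ are nondecreasing, so $\sum_kkw_k\ge L/2$. The second claim follows. ∎

### B.4 Main derivation

**Proposition B.7 (Entropy bound).** *Suppose $K\tau\le c_0$. Let $a_1,\dots,a_d$ be copies of $\bar a$ that, given $(\Delta,\tilde\Delta)$, are independent of each other and of $\bar J$. Let $\Pi$ be the law of $(\bar J,a_1,\dots,a_d)$ under $\mathbb P'$. Then ${\rm KL}(\Pi\|\gamma)\le C\rho^2$ for every $d$.*

*Proof.* For two realizations $D=(\Delta,\tilde\Delta,\delta)$ and $D'=(\Delta',\tilde\Delta',\delta')$, put
$$\Phi(O)=d\,\Lambda(\Delta,O\Delta'O^\top)+d\,\Lambda(\tilde\Delta,O\tilde\Delta'O^\top).$$
Let $\kappa,\kappa',\tilde\kappa,\tilde\kappa'$ be the quadratic forms of the four matrices at four independent uniform unit vectors. Define
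$$U=-\frac{Kd}2\big[\log(1-\kappa\kappa')+\log(1-\tilde\kappa\tilde\kappa')\big],\qquad V=C\min\{d^2\delta^2\delta'^2,\ Kd\,\delta\delta'\}.$$
Lemma B.2(a) and Jensen's inequality give $e^{\mathbb E_O\Phi}\le\mathbb E[e^U\mid D,D']$. Lemma B.2(b), (F2), and the pointwise bound $|\Phi|\le CKd\,\delta\delta'$ give
$$\log\mathbb E_Oe^\Phi\le\mathbb E_O\Phi+V.\tag{A5}$$

*Small $\rho$.* Suppose $\rho\le c_1$ for a small absolute constant $c_1$. Take $D,D'$ independent under $\mathbb P'$. By (A1) and conjugation invariance,
$$1+\chi^2(\Pi\|\gamma)=\mathbb E'\mathbb E_Oe^\Phi\le\mathbb E'e^{U+V}.$$
The variables $\kappa,\kappa'$ are independent copies of $\Delta_{11}$, and $\tilde\kappa,\tilde\kappa'$ are independent copies of $\tilde\Delta_{11}$. Since $-\log(1-y)\le y+y^2$ for $|y|\le1/4$, Lemma B.6 gives
$$\mathbb E'U\le CKd\tau^2\le C\rho^2,\qquad\mathbb E'V\le Cd^2(\mathbb E'\delta^2)^2\le C\rho^2.$$

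Next, $|U|\le Kd(\kappa^2+\kappa'^2+\tilde\kappa^2+\tilde\kappa'^2)$. We also have $V\le C\rho^2+CKd(Y+Y')$: use the first entry of the minimum when $Y+Y'\le K\tau$, and the second otherwise. Thus $\|U+V\|_{\psi_1}\le C\rho$. For small $c_1$, expanding the exponential gives
$$\mathbb E'e^{U+V}\le1+\mathbb E'(U+V)+C\rho^2\le1+C\rho^2,$$
and (F4) proves the claim.

*Large $\rho$.* Suppose $\rho>c_1$. Let $\Pi_D$ be the conditional Gaussian law given $D$, averaged over conjugation by $O$. Then $\Pi=\mathbb E'\Pi_D$, and $1+\chi^2(\Pi_D\|\gamma)=\mathbb E_Oe^\Phi$ with $D'=D$. By (F4) and (A5),
$${\rm KL}(\Pi\|\gamma)\le\mathbb E'\mathbb E_O\Phi+Cd^2\,\mathbb E'\delta^4.$$
The last term is at most $C\rho^2$. For the first, use $(1-\kappa\kappa')^{-K/2}\le e^{K(\kappa^2+\kappa'^2)/2}$. Lemma B.2(a), Jensen, and Cauchy–Schwarz give
$$\mathbb E'\mathbb E_O\Phi\le d\log\mathbb E'e^{K\Delta_{11}^2}+d\log\mathbb E'e^{K\tilde\Delta_{11}^2}\le CdK\tau,$$
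by Lemma B.6(a) and $K\tau\le c_0$. Hence ${\rm KL}(\Pi\|\gamma)\le C(\rho+\rho^2)\le C(1+1/c_1)\rho^2$. ∎

**Proof of Thm 4.1.**

*Upper bounds.* If $K\tau>c_0$, both $\rho$ and $\lambda$ are bounded below and there is nothing to prove. Otherwise, conditioning on $\mathcal G$ changes each distance by at most $3\mathbb P(\mathcal G^c)\le C\tau\le C\min\{\rho,\lambda\}$. We may therefore work under $\mathbb P'$. Prop B.7 and (F4) give the upper bound in (II).

For (I), let $\mathcal K=\mathbb E'\,{\rm KL}(\mu_{\bar a\mid\bar J}\|\gamma)$. The chain rule and superadditivity give
$$d\,\mathcal K\le\mathbb E'\,{\rm KL}(\mu_{(a_1,\dots,a_d)\mid\bar J}\|\gamma)\le{\rm KL}(\Pi\|\gamma)\le CK^2d^2\tau^2.$$
Convexity also gives
$$\mathcal K\le\mathbb E'\,{\rm KL}(\mathcal N(0,I+\tilde\Delta)\|\gamma)\le\mathbb E'\|\tilde\Delta\|_F^2\le CK^2\tau.$$
Consequently, under $\mathbb P'$,
$${\rm KL}(\mu_{(\bar J,\bar a)}\|\mu_{\bar J}\otimes\mu_{\bar a})=\mathcal K-{\rm KL}(\mu_{\bar a}\|\gamma)\le C\lambda^2.\tag{A6}$$
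The upper bound in (I) follows from (F4).

*A test statistic.* Fix symmetric $A_1,A_2$ of norm at most $\delta\le1/2$. For $i=1,2$, let $H_i$ be the average of $yy^\top-I$ over $n_i$ samples $y\sim\mathcal N(0,I+A_i)$, all independent. Then $\mathbb EH_i=A_i$ and ${\rm Var}\langle B,H_i\rangle\le5\|B\|_F^2/n_i$ for symmetric $B$. Hence $S=\langle H_1,H_2\rangle$ satisfies
$$\mathbb ES=\langle A_1,A_2\rangle,\qquad\mathbb ES^2\le C\Big(K^2\delta^4+\frac{K\delta^2}{\min\{n_1,n_2\}}+\frac{K^2}{n_1n_2}\Big).$$
If $A_1,A_2$ are random with $\mathbb E\delta^8\le C(K\tau)^4$, applying (F3) conditionally gives
$$\|S\|_{L^4}^2\le C\Big(K^4\tau^2+\frac{K^2\tau}{\min\{n_1,n_2\}}+\frac{K^2}{n_1n_2}\Big).\tag{A7}$$

*Lower bound in (I).* Assume $\omega\ge1$ and $\tau\le c_0^2$. First let $\lambda\le c_0$, so that $K\tau\le c_0$. Form $H_1$ from the columns of $\bar J$ and $H_2$ from $\bar a$, and work under $\mathbb P'$.

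By Lemma B.6, the mean of $S$ is at least $cK^2\tau$ under the joint law and at most $CKe^{-c/\tau}$ under the product of the marginals. Put $b=K\sqrt{\max\{\tau,1/d\}}$, so that $K^2\tau/b=\lambda$. By (A7), $S/b$ has bounded fourth moment under both laws. Lemma B.1 and (A6) give the lower bound $c\lambda$. By (A4) and $\lambda\ge\tau$, removing the conditioning loses at most half of this bound when $c_0$ is small.

If $\lambda>c_0$, note that $\lambda/K\le\sqrt\tau\le c_0$. By (P2), we can decrease $K$ until $\lambda\in[c_0/2,c_0]$ and apply the previous case.

*Lower bound in (II).* First let $\rho\le c_0$ and $Kd\ge2$. By (P3), we may assume $d\ge2$. Form $H_1,H_2$ from two disjoint sets of $\lfloor d/2\rfloor$ columns of $\bar J$. The statistic $dS/K$ has mean zero under $\gamma$ and mean at least $c\rho$ under $\mathbb P'$. By (A7), its fourth moment is bounded under both laws. Prop B.7, Lemma B.1, and (A4) give ${\rm TV}(\mu_{\bar J},\gamma)\ge c\rho$.

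If $\rho>c_0$ and $\tau\le c_0/2$, decrease $K$ or $d$ one unit at a time until $\rho\in(c_0/2,c_0]$. Then $Kd\ge2$, so the previous case and (P2) apply.

The remaining cases are $Kd=1$ and $\tau>c_0/2$. By (P2), it suffices to prove the bound $c\min\{1,\tau\}$ for $K=d=1$. The function $\psi(y)=e^{-y/2}-1+y/2$ is convex and at least $c\min\{y^2,1\}$. Since $\mathbb E\Delta=0$,
$$2\,{\rm TV}(\mu_{\bar J},\gamma)\ge\mathbb E\cos\bar J-\mathbb E\cos Z=e^{-1/2}\,\mathbb E\psi(\Delta).$$
If $\tau\le c_0$, Lemma B.6(c) bounds this below by $c\tau$. Otherwise take the first $k$ with $\tau_k>c_0$, so that $\tau_k\le4$. Lemmas B.4 and B.5 give
$$\mathbb E\Delta_k^2=\prod_{j\le k}(1+\mathbb EX_j^2)-1\ge2c_0,\qquad\mathbb E\Delta_k^4\le C.$$
By the martingale property and the Paley–Zygmund inequality, $\mathbb E\psi(\Delta)\ge\mathbb E\psi(\Delta_k)\ge c$. ∎

## C Derivation of Thm 4.2

### C.1 Preliminary

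**Lemma C.1.** *Suppose $K\tau\to0$, and let $\mathcal V(A)=2\tau\|A\|_F^2+\varsigma({\rm tr}A)^2$. For every sequence of deterministic symmetric matrices $A\ne0$,*
$$\langle A,\Delta\rangle/\sqrt{\mathcal V(A)}\Rightarrow\mathcal N(0,1).$$

*Proof.* We have $K/N\to0$. We first treat a single step. The variable
$$\xi^2z^\top Az-{\rm tr}A=\xi^2(z^\top Az-{\rm tr}A)+(\xi^2-1){\rm tr}A$$
has $L^4$-norm at most $C(\|A\|_F+\sqrt\nu\,|{\rm tr}A|)$, which is at most a constant times its standard deviation. Lyapunov's theorem therefore covers gated and ungated steps.

For a residual step, (F1) gives $\|T-I\|\to0$ in probability. Replace $T$ by $I$ in the last two terms of (A3), and remove the centered contribution of the first $K$ columns of $F$ from the last term. Given $T$ with $\|T-I\|\le1/2$, this changes $\langle A,X\rangle$ by a centered variable of variance at most
$$C(\|T-I\|^2+K/N)\,\theta\|A\|_F^2/N=o_{\mathbb P}(\mathcal V_k(A)).$$
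The three terms are now independent. One is Gaussian, and the other two are covered by Lyapunov's theorem. Their variances sum to $(1+o(1))\mathcal V_k(A)$.

Thus $\langle A,X_k\rangle/\sqrt{\mathcal V_k(A)}$ converges in law to $\mathcal N(0,1)$ for each type of step. By Lemma B.4 its second moment converges too, so it converges in the quadratic Wasserstein distance. Each network has only two types of steps. Coupling the steps independently with Gaussian variables, and adding the variances of the centered errors, gives
$$\sum_k\langle A,X_k\rangle/\sqrt{\mathcal V(A)}\Rightarrow\mathcal N(0,1).$$

It remains to compare this sum with $\langle A,\Delta\rangle$. Let $r=(K\tau)^{1/4}$, and let $k_*$ be the first $k$ with $\|\Delta_k\|>r$. By Lemma B.5, $\mathbb P(k_*\le n)\to0$. Put $m_k=\langle A,\Delta_{k\wedge k_*}\rangle$ and $A_k=\Sigma_{k-1}^{1/2}A\Sigma_{k-1}^{1/2}-A$. Then
$$\mathcal R:=m_n-\sum_{k\le n\wedge k_*}\langle A,X_k\rangle=\sum_{k\le n\wedge k_*}\langle A_k,X_k\rangle .$$
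For $k\le k_*$ we have $\|A_k\|_F\le3r\|A\|_F$ and ${\rm tr}A_k=m_{k-1}$. Lemma B.4 and $\mathbb Em_{k-1}^2\le\mathbb Em_n^2$ give
$$\mathbb E\mathcal R^2\le Cr^2\mathcal V(A)+C\tau\,\mathbb Em_n^2\le C(r^2+\tau)\mathcal V(A)+C\tau\,\mathbb E\mathcal R^2.$$
Hence $\mathbb E\mathcal R^2=o(\mathcal V(A))$. ∎

**Lemma C.2.** *Let $\mu_j$ have density $\ell_j$ with respect to $\gamma_j$. Suppose that statistics $S_j$, with values in a fixed Euclidean space, converge in law to $\pi_0$ under $\gamma_j$ and to $\pi_1=\ell\,\pi_0$ under $\mu_j$. If $\limsup\int\ell_j^2\,d\gamma_j\le\int\ell^2\,d\pi_0<\infty$, then ${\rm TV}(\mu_j,\gamma_j)\to{\rm TV}(\pi_1,\pi_0)$.*

*Proof.* For bounded continuous $\varphi$, expanding the square gives
$$\limsup\int(\ell_j-\varphi(S_j))^2\,d\gamma_j\le\int(\ell-\varphi)^2\,d\pi_0.$$
Also, $\int|\varphi(S_j)-1|\,d\gamma_j\to\int|\varphi-1|\,d\pi_0$. Let $\varphi\to\ell$ in $L^2(\pi_0)$. ∎

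We apply this with $\pi_0=\gamma$ and with $\pi_1$ the law of a standard Gaussian vector plus an independent bounded vector $\vartheta$. In that case $\int\ell^2\,d\pi_0=\mathbb Ee^{\langle\vartheta,\vartheta'\rangle}$, where $\vartheta'$ is an independent copy of $\vartheta$.

We also use two published limit theorems.

- **Hall [21, Thm 1].** Let $Q_1,\dots,Q_d$ be i.i.d., and let $h=h_d$ be symmetric with $\mathbb E[h(Q_1,Q_2)\mid Q_1]=0$. Put $h^*(y,y')=\mathbb E[h(Q_1,y)h(Q_1,y')]$. If $\big(\mathbb Eh^*(Q_1,Q_2)^2+d^{-1}\mathbb Eh^4\big)/(\mathbb Eh^2)^2\to0$, then the standardized sum $\sum_{i<j}h(Q_i,Q_j)$ converges in law to $\mathcal N(0,1)$.
- **Peccati–Tudor [22].** If two sequences in Wiener chaoses of distinct fixed orders have variances tending to one, and each converges in law to $\mathcal N(0,1)$, then they converge jointly to $\mathcal N(0,I_2)$.

### C.2 Main derivation

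**Proof of Thm 4.2.** By passing to subsequences, we may assume that $K$ is constant or tends to infinity, and that $\rho\to\rho_*\in[0,\infty]$. If $\rho_*<\infty$, we may also assume $\zeta\to\zeta_*$.

Suppose first that $\rho_*<\infty$. For fixed $K$, the function $\Psi_K$ is continuous. If $K\to\infty$, consider the last $n_K-1$ coordinates in the definition of $\Psi_K$. By the central limit theorem, their log-likelihood ratio converges under $\gamma$ to $\mathcal N(-\rho_*^2/8,\rho_*^2/4)$. This is the log-likelihood ratio of a mean shift by $\rho_*/2$. Since ${\rm TV}=\int(1-\ell)_+\,d\gamma$, it follows that $\Psi_K(\rho,\zeta)$ tends to (1).

The case $\rho_*=0$ now follows from Thm 4.1. Let $0<\rho_*<\infty$, so that $K\tau\asymp1/d$. After conditioning on an event $\mathcal E\subset\mathcal G$ determined by the covariances, the density of $(\bar J,\bar a)$ has second moment
$$\mathbb E\exp\big(\tfrac d2\langle\Delta,\Delta'\rangle+\mathcal R\big),\qquad\mathcal R=d\,\Lambda_2(\Delta,\Delta')+\Lambda(\tilde\Delta,\tilde\Delta').\tag{A8}$$
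Here primes denote an independent copy, and both copies are conditioned on $\mathcal E$. The density of $\bar J$ alone has no larger second moment, and our statistics depend only on $\bar J$. Each application of Lemma C.2 therefore covers both distances.

*Fixed $K$.* Let $\hat\Delta=\sqrt{d/2}\,\Delta$. By Lemma C.1, $\hat\Delta$ converges to a centered Gaussian symmetric matrix $\hat\Delta_*$. Its variance is $\rho_*/K$ in traceless unit directions and $\rho_*/K+\zeta_*/2$ in the direction $I/\sqrt K$.

For $R>0$, take $\mathcal E=\{\|\hat\Delta\|_F\le R,\ \delta\le d^{-1/3}\}$. The second condition has probability tending to one by Lemma B.5. Let $\vartheta$ have the law of $\hat\Delta_*$ given $\|\hat\Delta_*\|_F\le R$.

Write $\bar J=\Sigma_n^{1/2}Z$ and $H(Z)=(ZZ^\top-dI)/\sqrt{2d}$. Then $H(Z)$ converges to a standard Gaussian on the symmetric matrices, and
$$H(\bar J)=\hat\Delta+\Sigma_n^{1/2}H(Z)\Sigma_n^{1/2}.$$
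Given $\mathcal E$, this converges to that Gaussian plus an independent $\vartheta$. By (A1), $\mathcal R\to0$ uniformly on $\mathcal E\times\mathcal E$, so (A8) tends to $\mathbb Ee^{\langle\vartheta,\vartheta'\rangle}$. Apply Lemma C.2 and let $R\to\infty$. The cost of conditioning vanishes, and the limit is $\Psi_K(\rho_*,\zeta_*)$.

*Growing $K$: the covariances.* Let $g=\sqrt{d/(2K)}\,{\rm tr}\Delta$. By Lemma C.1, $g\Rightarrow g_*\sim\mathcal N(0,\zeta_*/2)$. We also have
$$\|\Delta\|_F^2/(K^2\tau)\to1\quad\text{in probability}.\tag{A9}$$
Indeed, Lemma C.1 gives $(\Delta_{12},\Delta_{34})/\sqrt\tau\Rightarrow\mathcal N(0,I_2)$, and Lemma B.6(a) gives convergence of moments under $\mathbb P'$. In the first two moments of the left side of (A9), the terms with repeated indices form an $O(1/K)$ fraction. By (P1), both moments tend to one under $\mathbb P'$, which proves (A9).

For $R>0$ and a large absolute constant $C_1$, take
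$$\mathcal E=\{|g|\le R,\ \ \delta^2\le C_1K\tau,\ \ |{\rm tr}\tilde\Delta|\le\sqrt K\,d^{-1/3}\}.$$
The last two conditions have probability tending to one, by Lemmas B.5 and B.6(a). On $\mathcal E$ we have $\delta^2=O(1/d)$. Let $\vartheta$ have the law of $g_*$ given $|g_*|\le R$.

*Growing $K$: the statistics.* For a matrix with columns $y_j$, put $Q_j=y_jy_j^\top-I$ and
$$S_1=\frac1{\sqrt{2Kd}}\sum_j{\rm tr}\,Q_j,\qquad S_2=\frac1{2Kd}\sum_{i\ne j}\langle Q_i,Q_j\rangle.$$
Under $\gamma$, each $Q_j$ has covariance twice the identity on the symmetric matrices. The kernel $h=\langle\cdot,\cdot\rangle$ therefore has $\mathbb Eh^2=2K(K+1)$ and $h^*=2h$. By (F3), Hall's ratio is $O(K^{-2}+d^{-1})$, so $S_2\Rightarrow\mathcal N(0,1)$. The statistic $S_1$ is a standardized chi-square variable. As $S_1$ and $S_2$ lie in the second and fourth chaoses, $(S_1,S_2)\Rightarrow\mathcal N(0,I_2)$.

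Now let $\bar J=\Sigma_n^{1/2}Z$, so that $Q_j(\bar J)=\Delta+\Sigma_n^{1/2}Q_j(Z)\Sigma_n^{1/2}$. Fix a realization of the covariances in $\mathcal E$.

- The difference $S_1(\bar J)-S_1(Z)$ has mean $g$ and variance $\|\Delta\|_F^2/K\le\delta^2$.
- The difference $S_2(\bar J)-S_2(Z)$ has mean $(d-1)\|\Delta\|_F^2/(2K)$. Its part linear in the $Q_j(Z)$ has variance at most $Cd\|\Delta\|_F^2/K^2=O(1/K)$. Its bilinear part has kernel $\langle Q,\Sigma_nQ'\Sigma_n-Q'\rangle$ and variance at most $C\delta^2$.

By (A9), given $\mathcal E$, the pair $(S_1,S_2)(\bar J)$ converges to a standard Gaussian vector plus the independent shift $(\vartheta,\rho_*/2)$.

*Growing $K$: the second moment.* Let $\Delta'^\circ$ be the traceless part of $\Delta'$. Then
$$\tfrac d2\langle\Delta,\Delta'\rangle=gg'+\Omega,\qquad\Omega=\tfrac d2\langle\Delta,\Delta'^\circ\rangle.$$
Apply Lemma C.1 conditionally on $\Delta'$ to linear combinations of $I$ and $\Delta'^\circ$, and use (A9). Given $\mathcal E\times\mathcal E$, this shows that $(g,g',\Omega)$ converges to independent variables $(\vartheta,\vartheta',\Omega_*)$ with $\Omega_*\sim\mathcal N(0,\rho_*^2/2)$.

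The event $\mathcal E$ is conjugation invariant, so we may conjugate the primed matrices by $O$. As a function of $O$, $\Omega$ has mean zero and Lipschitz constant at most $Cd\sqrt K\delta\delta'$, which is of order $\sqrt K$. By (F2), each exponential moment of $\Omega$ is bounded along the sequence. For every fixed $b\ge1$, it follows that
$$\mathbb Ee^{b(gg'+\Omega)}\to\mathbb Ee^{b\vartheta\vartheta'}\,e^{b^2\rho_*^2/4}.\tag{A10}$$

It remains to control $\mathcal R$. Put $r=2d^{-1/3}$. For large $d$, each of the four matrices $A$ in (A8) satisfies $\|A\|+|{\rm tr}A|/\sqrt K\le r$. For two such matrices, (F2) gives $\|\sqrt K\kappa\|_{\psi_2},\|\sqrt K\kappa'\|_{\psi_2}\le Cr$, and hence $\|K\kappa\kappa'\|_{\psi_1}\le Cr^2$. Lemma B.2(a) and a second-order expansion yield
$$\mathbb E_O\Lambda(A,OA'O^\top)\le\mathbb E(1-\kappa\kappa')^{-K/2}-1\le\frac{{\rm tr}A\,{\rm tr}A'}{2K}+Cr^4.$$
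The first term on the right equals $\frac12\mathbb E_O\langle A,OA'O^\top\rangle$. Thus $\mathbb E_O\Lambda_2\le Cr^4$ and $\mathbb E_O\Lambda\le Cr^2$, so
$$\mathbb E_O\mathcal R\le C(dr^4+r^2)=o(1).$$
By Lemma B.2(b), $\mathcal R$ has Lipschitz constant $o(\sqrt K)$ in $O$. Then (F2) gives $\limsup\mathbb Ee^{b'\mathcal R}\le1$ for every fixed $b'\ge1$.

Apply Hölder's inequality to (A8) with conjugate exponents $b,b'$, use (A10), and let $b\downarrow1$. The upper limit of (A8) is at most $\mathbb Ee^{\vartheta\vartheta'+\rho_*^2/4}$. This is the second moment associated with the shift $(\vartheta,\rho_*/2)$. Lemma C.2 applies, and letting $R\to\infty$ gives (1).

*The case $\rho_*=\infty$.* The variables $\sqrt j\log(\chi_j^2/j)$, $j\ge1$, form a tight family. Under the second law in $\Psi_K$, the squared length stochastically dominates $(1+\rho/K)\chi^2_{n_K}$. Moreover,
$$\sqrt{n_K}\log(1+\rho/K)\ge2^{-1/2}\log(1+\rho).$$
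Thresholding the length therefore shows that $\Psi_K(\rho,\zeta)\to1$ as $\rho\to\infty$, uniformly in $K$ and $\zeta$.

Fix $R>0$. If $d\tau\ge R$, restrict $\bar J$ to one row and $\lceil R/\tau\rceil$ columns. Otherwise restrict it to $\lceil R/(d\tau)\rceil$ rows and all columns. The number of columns tends to infinity, and the new value of $\rho$ eventually lies in $[R,2R]$. Apply (P2) and the cases already proved, and let $R\to\infty$. Both distances tend to one. ∎

## D Derivation of Thm 5.1

**Proof of (a).** If $m>N$, the claim is trivial for suitable constants, since $1/\tau\le N$. Otherwise, by (P3), we may transpose if necessary and assume $K=m$. By Lemma B.5, the event $(1-r)I\preceq\Sigma_n\preceq(1+r)I$ fails with probability at most $\varepsilon_r$.

Anderson's inequality [23] states that increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. Apply it, conditionally on $\Sigma_n$, to the set $\{\|\cdot\|_*\le t\}$. ∎

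**Proof of (b) and (2).** Let $\mathcal S$ be the set of extreme points of the unit $\ell_p$ ball in $\mathbb R^d$. Let $\mathcal T$ be the set of extreme points of the unit ball of the dual of $\ell_q$ in $\mathbb R^K$. These sets lie on Euclidean spheres, of radii $r_{\mathcal S}$ and $r_{\mathcal T}$. Write $w_{\mathcal S}=\mathbb E\max_{y\in\mathcal S}\langle z,y\rangle$ for $z\sim\gamma$, and define $w_{\mathcal T}$ likewise. Then
$$r_{\mathcal T}w_{\mathcal S}\le\mathbb E\|Z\|_{p,q}\le r_{\mathcal T}w_{\mathcal S}+r_{\mathcal S}w_{\mathcal T}.\tag{A11}$$
The lower bound follows by fixing a point of $\mathcal T$. The upper bound is the Chevet–Gordon inequality [24].

The function $\|Z\|_{p,q}$ is $r_{\mathcal S}r_{\mathcal T}$-Lipschitz in the Frobenius norm. The ratio $w_{\mathcal S}/r_{\mathcal S}$ has order $\sqrt{\ln d}$ for $p=1$ and order $\sqrt d$ for $p\in\{2,\infty\}$. Gaussian concentration therefore gives $\|Z\|_{p,q}/\mathbb E\|Z\|_{p,q}\to1$ in probability. Take $r=(m\tau)^{1/4}$ in (a). Then $r\to0$ and $\varepsilon_r\to0$, which proves (b).

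Now let $p\in\{2,\infty\}$ and $K=o(d)$. Since $w_{\mathcal T}\le r_{\mathcal T}\sqrt K$, (A11) gives $\mathbb E\|Z\|_{p,q}\sim r_{\mathcal T}w_{\mathcal S}$. Here $w_{\mathcal S}\sim\sqrt d$ for $p=2$ and $w_{\mathcal S}=d\sqrt{2/\pi}$ for $p=\infty$. Also, $r_{\mathcal T}=\sqrt K$ for $q=1$ and $r_{\mathcal T}=1$ otherwise. This gives (2). ∎

**Proof of (c).** Suppose $K\tau\to b\in(0,c_0)$. Then $\tau\to0$ and $\mathbb P(\mathcal G)\to1$. Since $K=o(d)$, we have $\|ZZ^\top/d-I\|\to0$ in probability, so $\|\bar J\|^2/d=(1+o_{\mathbb P}(1))\|\Sigma_n\|$. By Lemma B.6(a), ${\rm tr}\Delta/K\to0$ in probability. Therefore
$$\|\Sigma_n\|\ge\frac{{\rm tr}\,\Sigma_n^2}{{\rm tr}\,\Sigma_n}=1+\frac{\|\Delta\|_F^2}K+o_{\mathbb P}(1).$$
Under $\mathbb P'$, the variable $\|\Delta\|_F^2/K$ is at most $1/4$, and by Lemma B.6(c) its mean is eventually at least $cb$. It thus exceeds $cb/2$ with probability bounded away from zero. Since $\beta^*_{2,2}\to1$, the conclusion of (b) fails. ∎
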